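# The Accuracy of $r$ Rounds of Bounded Gaussian Mechanisms under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded Gaussian mechanism of Chen and Hale gives pure differential privacy for queries with values in a box, but its variance grows with the size of the box. We determine how much of this growth can be removed by changing the support, covariance or weighting of the Gaussian, by denoising, and by using $r$ adaptive rounds whose joint output is private. For sides $L_1,\dots,L_m$ and $\ell_2$-sensitivity $\Delta$, the least worst-case mean squared error is, within absolute constants,
$$\min_{u\ge 0,\ \|u\|_2\le \epsilon/\Delta}\ \sum_{i=1}^m \frac{L_i^2}{(1+u_iL_i)^{2-2^{1-r}}},$$
provided that $\epsilon\le4$ or $\Delta\le\min_iL_i$. Consequently, for $\epsilon\le4$ and a large cube of side $L$, coming within a constant factor of the best unrestricted mechanism takes $\log_2\log_2(\epsilon L/(\Delta\sqrt m))\pm O(1)$ rounds. On an interval whose length tends to infinity, with $\epsilon$ and $\Delta$ fixed, the original mechanism has the optimal leading constant for one round, and no number of rounds achieves asymptotically less than twice the variance of the Laplace mechanism.

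## Introduction

Many queries on sensitive data have a known range, and a useful private answer should lie in that range. Bounded versions of the Laplace mechanism [9] and of the generalized Gaussian mechanism [12] were designed for this purpose. Chen and Hale [4] conditioned a Gaussian on a box and showed that the result satisfies pure $\epsilon$-differential privacy, which the ordinary Gaussian mechanism does not.

This guarantee has a cost. On an interval of length $L$, their variance is at least $L\Delta/\epsilon$, whereas the Laplace mechanism [5] has variance $2\Delta^2/\epsilon^2$ for every $L$. Several repairs are natural. One could use another support or covariance, or soften the edges of the truncation. One could denoise the output, as Chen and Hale propose for future work. One could also locate the answer roughly and then run the mechanism again on a smaller box.

In this paper we determine what these repairs achieve together. We allow $r$ adaptive rounds, each drawing from a Gaussian kernel times an arbitrary weight, followed by an arbitrary denoiser. The outputs of all rounds must be jointly private. For $\epsilon\le4$ or $\Delta\le\min_iL_i$, Theorem 3.3 gives the optimal error of this class on every box, within constants that depend on no parameter, including $m$ and $r$.

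For example, take a cube of side $L$, let $\Lambda=\epsilon L/(\Delta\sqrt m)\ge1$, and let $\epsilon\le4$. The optimal $r$-round error has order
$$\Big(\frac{m\Delta}{\epsilon}\Big)^2\Lambda^{2^{1-r}},$$
and the optimal error over all mechanisms has order $(m\Delta/\epsilon)^2$. Thus one round loses a factor $\Lambda$, two rounds lose $\sqrt\Lambda$, and each further round takes another square root. On a long interval we also find the exact one-round constant. There, no change of support, weight or denoiser improves on the Chen–Hale mechanism to first order.

The lower bound rests on one observation. The Fisher information supplied by a Gaussian round is the derivative of a function that pure privacy forces to be bounded. Integrating by parts shows that a round adds at most a constant multiple of $(\epsilon/\Delta)\sqrt J$ to the current posterior Fisher information $J$. The matching upper bound uses a bounded Gaussian with tapered edges, which has an unbiased estimator with an explicit variance.

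The closest earlier work [4, 9, 12] gives sufficient noise levels for particular bounded mechanisms. Hu et al. [10] compute the Fisher information of truncated Gaussians for data-dependent privacy accounting, and Balle and Wang [1] study denoising of the ordinary Gaussian mechanism. Repeatedly shrinking a region is the idea behind CoinPress [3], which concerns concentrated privacy. We know of no earlier lower bound for reweighted or repeated bounded Gaussian mechanisms.

We use the van Trees method [7], which was applied to local privacy in [2]. Integration by parts against a prior also appears in fingerprinting arguments such as [11]. The exponent $2-2^{1-r}$ and the $\log\log$ threshold have counterparts in batched bandits [6, 14]. Our benchmark for unrestricted mechanisms is an entropy form of the packing argument of Hardt and Talwar [8].

**Notation.** The norm $\|\cdot\|$ is Euclidean. We translate the domain so that $D=\prod_{i=1}^m[-L_i/2,L_i/2]$, with all $L_i>0$, and write $\mathbf L=(L_1,\dots,L_m)$. Throughout,
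$$\eta=\epsilon/\Delta,\qquad p_r=2-2^{1-r}=\sum_{j=1}^r2^{j-r},\qquad p_\infty=2.$$

## 1. Preliminaries and Problem Statement

### 1.1 Differential Privacy Background

As in [4], a mechanism sees the true answer $s\in D$ and must protect every query with range in $D$ and sensitivity at most $\Delta$.

**Definition 1.1 (Privacy and risk).** Points $s,s'\in D$ are *adjacent* if $\|s-s'\|\le\Delta$. A mechanism $(P_s)_{s\in D}$ is *$\epsilon$-private* if $P_s(E)\le e^\epsilon P_{s'}(E)$ for all events $E$ and all adjacent $s,s'$. A *denoiser* maps its output to an estimate $\hat s\in D$. The *risk* is $\sup_{s\in D}\mathbb E_s\|\hat s-s\|^2$.

The mechanism of [4] has density $e^{-\|x-s\|^2/2\sigma^2}/N(s)$ on $D$. It is calibrated by the condition
$$\sigma^2(\epsilon-\ln\Delta C)\ge(\|\mathbf L\|+\Delta/2)\Delta. \tag{1}$$
Here $\Delta C\ge1$ is the maximum of $N(s)/N(a)$ over points $s$ adjacent to the corner $a=-\mathbf L/2$. In particular, (1) forces $\sigma^2\ge\|\mathbf L\|/\eta$.

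More generally, let $P_s$ have density proportional to $\exp(-\frac12(x-s)^\top\Sigma^{-1}(x-s))$ with respect to any measure that does not depend on $s$. Expanding the square gives the following form, with $T(x)=\Sigma^{-1}x$.

**Definition 1.2 (Gaussian step).** A *Gaussian step* is a mechanism on a standard Borel output space with
$$P_s(dy)=\exp\big(\langle s,T(y)\rangle-A(s)\big)\,P_0(dy),\qquad s\in D,$$
where $T$ takes values in $\mathbb R^m$ and $A(s)<\infty$ is the normalizer.

This class includes the exponential mechanism [13] with a linear or squared Euclidean score and any base measure. Any finite batch of independent Gaussian steps is again a Gaussian step, because the statistics $T$ add.

**Definition 1.3 (Protocol).** An *$r$-round protocol* first draws a seed $Y_0$ whose law does not depend on $s$. For $j=1,\dots,r$, it draws $Y_j$ from a Gaussian step $(T_j,A_j)$ chosen measurably from the history $Y_0,\dots,Y_{j-1}$. It is *$\epsilon$-private* if the transcript $(Y_0,\dots,Y_r)$ is.

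Privacy of the transcript is what composition of private rounds provides, and we impose no particular accounting rule. The definition does exclude hidden randomness. For example, Laplace noise is Gaussian noise with a hidden random variance, so it is not covered.

The log-likelihood of the first $j$ rounds, relative to $s=0$, is
$$\ell_j(s)=\sum_{k\le j}\big(\langle s,T_k\rangle-A_k(s)\big),\qquad \nabla\ell_j(s)=\sum_{k\le j}\big(T_k-\mu_k(s)\big).$$
Here $\mu_k=\nabla A_k$ is the conditional mean of $T_k$. All the transcript laws are mutually absolutely continuous, so "almost surely" does not depend on $s$.

This formula gives a simple **privacy test**. Suppose the $i$th coordinate of $T_k$ lies in a fixed interval of length $u_{k,i}$, and put $u_i=\sum_ku_{k,i}$. Then $|\partial_i\ell_r|\le u_i$, so the protocol is $\epsilon$-private whenever $\|u\|\le\eta$.

### 1.2 Problem Statement

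Let $R_r$ be the infimum of the risk over all $\epsilon$-private $r$-round protocols and all denoisers. Let $R_*$ be the infimum over all $\epsilon$-private mechanisms and all denoisers.

**Problem 1 (Univariate).** On an interval, determine how much can be gained over the bounded Gaussian mechanism, first in one round and then in many.

**Problem 2 (Multivariate).** On a box, determine $R_r$ within absolute constants and compare it with $R_*$.

Sections 2 and 3 treat these problems in turn.

## 2. Univariate Gaussian Protocols

### 2.1 Preliminary Results

The first lemma holds for every $m$. Let $K=\{v:\|v\|\le\Delta,\ |v_i|\le L_i\text{ for all }i\}$.

**Lemma 2.1.** *In an $\epsilon$-private protocol, the following hold almost surely for every $j$.*

*(a) Given the history, $T_j$ is essentially bounded, and $\langle v,\mu_j(s)-\mu_j(0)\rangle\le2\epsilon$ for all $s\in D$ and $v\in K$.*

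*(b) The function $\ell_j$ is smooth and concave, and $|\ell_j(s)-\ell_j(s')|\le\epsilon$ for all adjacent $s,s'$.*

*Proof.* See Appendix A. ∎

Call a probability density $\rho$ on $\mathbb R$ *regular* if it is Lipschitz, has compact support, and has finite Fisher information $J(\rho)=\int_{\rho>0}(\rho')^2/\rho$. We will use the fact that the density $\frac2l\cos^2(\pi x/l)$ on $[-l/2,l/2]$ is regular, with $J=4\pi^2/l^2$.

**Lemma 2.2.** *Let $\rho$ be regular. Then $\operatorname{Var}(\rho)\ge1/J(\rho)$ and $\sup\rho\le\frac12\sqrt{J(\rho)}$.*

*Let $X\sim\rho$, and let $Y$ be drawn from a univariate Gaussian step at $X$, with bounded $T$ and mean function $\mu$. The posterior $\rho_Y$ is regular, and for every $c\in\mathbb R$,*
$$\mathbb E J(\rho_Y)-J(\rho)=\int\rho\mu'\le\sqrt{J(\rho)}\,\Big(\int\rho\,(\mu-c)^2\Big)^{1/2}. \tag{2}$$

*Proof.* See Appendix B. ∎

### 2.2 Main Result on Univariate Protocols

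**Theorem 2.3.** *Let $m=1$ and $L'=L-2\Delta>0$.*

*(a) For every $0<\tau\le L'/2$,*
$$\frac{L'-\tau}{\eta+\pi^2/\tau}\le R_1\le\frac L\eta.$$
*Hence $R_1=(1+o(1))L\Delta/\epsilon$ as $L\to\infty$ with $\epsilon,\Delta$ fixed. The mechanism of [4], with the least variance allowed by (1), attains this asymptotic risk.*

*(b) For every $r$,*
$$R_r\ge\Big(\frac\eta2+\frac{2\pi}{L'}\Big)^{-2}.$$
*As $L\to\infty$, this bound tends to $4\Delta^2/\epsilon^2$, twice the variance of the Laplace mechanism.*

*Proof.* See Appendix C. ∎

### 2.3 Calculating an $r$-Round Estimate

A second round should concentrate on a small interval around the first estimate. It must also remain informative when the true answer falls outside that interval. Tapering the edges achieves both.

**Definition 2.4 (Tapered bounded Gaussian).** Fix a center $c\in\mathbb R$, a budget $u>0$ and a shape $n>1$, and put $\omega=\pi/u$. On input $s$, draw $Z\in(-u/2,u/2)$ with density proportional to
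$$e^{(s-c)z}\cos^n(\omega z).$$
The associated estimate is $\tilde s=c+n\omega\tan(\omega Z)$.

This is a Gaussian step with $T=Z$. In the variable $x=c+\sigma^2z$, where $\sigma^2=n\omega^2$, its density is proportional to
$$e^{-(x-s)^2/2\sigma^2}\,\big(e^{t^2/2}\cos t\big)^n,\qquad t=\frac{x-c}{n\omega}\in\Big(-\frac\pi2,\frac\pi2\Big).$$
The weight is flat at the center and vanishes at the two edges.

**Lemma 2.5.** *For every $s\in\mathbb R$,*
$$\mathbb E\tilde s=s,\qquad \mathbb E(\tilde s-s)^2=\frac{n^2\omega^2+(s-c)^2}{n-1}.$$

*Proof.* See Appendix D. ∎

The new squared error is affine in the old one. We can therefore iterate without controlling any failure probability.

> **Algorithm 1: Iterated tapered Gaussian.**
>
> *Input:* $s\in[-L/2,L/2]$, a budget $u\ge0$, and a number of rounds $r$.
>
> 1. If $u=0$, return $0$. Otherwise set $V_0=L^2/4$ and, for $j=1,\dots,r$,
> $$u_j=\frac{2^{j-r}u}{p_r},\qquad \omega_j=\frac\pi{u_j},\qquad n_j=1+\sqrt{1+V_{j-1}/\omega_j^2},\qquad V_j=2n_j\omega_j^2.$$
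> 2. If $V_r\ge V_0$, return $0$.
> 3. Set $\tilde s_0=0$. For $j=1,\dots,r$, obtain $\tilde s_j$ from Definition 2.4 with center $\tilde s_{j-1}$, budget $u_j$ and shape $n_j$.
> 4. Fold $\tilde s_r$ into $[-L/2,L/2]$ by repeated reflection at the endpoints, and return the result.

Folding puts no probability mass on the endpoints, so it avoids the boundary accumulation that motivated [4].

**Lemma 2.6.** *Algorithm 1 satisfies $|\ell_r'|\le u$, and its risk is at most $820\,L^2(1+uL)^{-p_r}$. When $u>0$, its risk is also at most $\min(V_0,V_r)$.*

*Proof.* See Appendix E. ∎

## 3. Multivariate Gaussian Protocols

For $r\in\{1,2,\dots,\infty\}$, define
$$\Psi_r=\min_{u\in[0,\infty)^m,\ \|u\|\le\eta}\ \sum_{i=1}^m\frac{L_i^2}{(1+u_iL_i)^{p_r}}. \tag{3}$$
We show that this quantity governs $R_r$. The lower bound allows each round to correlate the coordinates and to reallocate its budget adaptively.

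### 3.1 Preliminary Results

Let $\mathcal L=\{i:L_i\ge\Delta\}$ be the set of *long* coordinates. Write $\|x\|_{\mathcal L}$ for the Euclidean norm of the long coordinates of $x$.

**Lemma 3.1.** *In an $\epsilon$-private protocol, almost surely,*
$$\|\mu_j(s)-\mu_j(0)\|_{\mathcal L}\le2\eta,\qquad \|\nabla\ell_j(s)\|_{\mathcal L}\le6\eta$$
*for every $j$ and every $s\in D$ with $|s_i|\le L_i/3$ for all $i\in\mathcal L$.*

*Proof.* Every $v$ supported on $\mathcal L$ with $\|v\|\le\Delta$ belongs to $K$. So Lemma 2.1(a) gives the first bound.

If such a $v$ has norm $\Delta/6$, then $s+v\in D$. By Lemma 2.1(b),
$$\langle\nabla\ell_j(s),v\rangle\ge\ell_j(s+v)-\ell_j(s)\ge-\epsilon.$$
Minimizing over $v$ gives the second bound. ∎

Now draw the true answer $S$ at random, with independent coordinates. For $i\in\mathcal L$, use the density
$$\rho_{0,i}(x)=\frac3{L_i}\cos^2\Big(\frac{3\pi x}{2L_i}\Big),\qquad |x|\le L_i/3.$$
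For $i\notin\mathcal L$, let $S_i=\pm L_i/2$ with equal probabilities.

For $i\in\mathcal L$, let $\rho_{j,i}$ be the posterior of $S_i$ given $Y_0,\dots,Y_j$ and all the other coordinates $S_{-i}$. Put $J_{j,i}=\mathbb EJ(\rho_{j,i})$, so that $J_{0,i}=9\pi^2/L_i^2$.

**Lemma 3.2.** *In an $\epsilon$-private $r$-round protocol, there is a vector $v\in[0,\infty)^{\mathcal L}$ with $\|v\|\le\eta$ such that*
$$J_{r,i}\le\frac{9\pi^2}{L_i^2}(1+v_iL_i)^{p_r}\qquad\text{for all }i\in\mathcal L.$$

*Proof.* See Appendix F. ∎

### 3.2 Main Results

**Theorem 3.3.** *For every box and every $r\ge1$, we have $R_r\le820\,\Psi_r$. If $\epsilon\le4$ or $\Delta\le\min_iL_i$, then*
$$\frac{\Psi_r}{89}\le R_r\le820\,\Psi_r.$$

*Proof.* See Appendix G. ∎

The lower bound needs some restriction of this kind. Suppose $m=1$ and $\eta L\le1$, so that $\Psi_1\ge L^2/2$. A bounded Gaussian with $\sigma^2=L^2/\epsilon$ is $\epsilon$-private even between the two endpoints. Its risk is at most $L^2/\epsilon$, which is much smaller than $\Psi_1$ when $\epsilon$ is large.

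The limit $r=\infty$ describes unrestricted mechanisms.

**Theorem 3.4.** *For every box and every $\epsilon>0$,*
$$\frac{e^{-2\epsilon}}{2\pi e^2}\,\Psi_\infty\le R_*\le820\,\Psi_\infty.$$

*Proof.* See Appendix H. ∎

**Corollary 3.5.** *Let $D$ be a cube of side $L$, let $\Lambda=\eta L/\sqrt m\ge1$, and let $\epsilon\le4$. Within absolute constant factors,*
$$R_*\asymp\frac{m^2}{\eta^2},\qquad R_r\asymp\frac{m^2}{\eta^2}\,\Lambda^{2^{1-r}}.$$
*Hence any $r\ge1+\log_2\log_2(1+\Lambda)$ gives $R_r=O(R_*)$. Conversely, for each constant $B$, the inequality $R_r\le BR_*$ requires $r\ge\log_2\log_2(1+\Lambda)-O_B(1)$.*

*Proof.* The summand in (3) is convex and decreasing in $u_i$, and $\frac1m\sum_iu_i\le\eta/\sqrt m$. So equal budgets are optimal, and $\Psi_r=mL^2(1+\Lambda)^{-p_r}$. Theorems 3.3 and 3.4 give the two rates, and also $R_r/R_*\asymp(1+\Lambda)^{2^{1-r}}$. Taking logarithms twice gives the remaining claims. ∎

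**Remark 3.6 (Shrinking boxes).** Another way to iterate the mechanism of [4] is as follows. Round $j$ chooses a box $B_j$ from the history and projects $s$ onto $B_j$. It then calls the mechanism on $B_j$, calibrated by (1) with budget $\epsilon_j$, where $\sum_{j=1}^r\epsilon_j\le\epsilon$. The projection takes this procedure outside Definition 1.3, but the lower bound of Theorem 3.3 still applies.

To see this, let $\mu_j(s)$ be the mean of $T_j$ at the projected input. By (1), the range of $T_j$ has diameter at most $\epsilon_j/\Delta$. This gives both bounds of Lemma 3.1, the second almost everywhere, and it shows that the transcript is $\epsilon$-private. The projection acts coordinatewise, and Appendix B verifies (2) for a projected input. Appendices F and G use nothing else about the protocol.

### 3.3 Calculating the Variances for One Round

Problem (3) is a convex program. For $r=1$, its solution can be used directly in the original mechanism, without tapering.

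**Proposition 3.7.** *Let $u$ solve (3) for $r=1$. Consider the bounded Gaussian on $D$ with diagonal covariance $\sigma_i^2=L_i/u_i$, taken to be uniform in coordinates with $u_i=0$. It is $\epsilon$-private and has risk at most $2\Psi_1$.*

*On a cube with $\Delta\le\|\mathbf L\|$, the isotropic mechanism of [4], with the least variance allowed by (1), has risk at most $5\Psi_1$.*

*Proof.* The statistic $T_i=x_i/\sigma_i^2$ lies in an interval of length $u_i$, so the privacy test applies. By (4) in Appendix C, coordinate $i$ has risk at most
$$\min(\sigma_i^2,L_i^2)\le\frac{2L_i^2}{1+u_iL_i}.$$

For the second claim, comparing the integrands of $N(s)$ and $N(a)$ pointwise gives $\ln\Delta C\le\|\mathbf L\|\Delta/\sigma^2$. Hence $\sigma^2=\frac52\|\mathbf L\|/\eta$ satisfies (1). This is $5/2$ times the variance used in the first claim. ∎

## 4. Numerical Results

Table 1 evaluates the univariate bounds for $\epsilon=\Delta=1$. The lower bound is Theorem 2.3(a) with $\tau=\pi\sqrt L$, rounded down. The last three columns are the guarantees $V_r$ of Algorithm 1 with $u=1$, rounded up.

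| $L$ | Lower bound, one round | Bounded Gaussian, $\sigma^2=L$ | Two rounds | Three rounds | Four rounds |
|---|---|---|---|---|---|
| $10^4$ | $9.38\times10^3$ | $10^4$ | $2.95\times10^3$ | $1.20\times10^3$ | $873$ |
| $10^6$ | $9.93\times10^5$ | $10^6$ | $2.90\times10^4$ | $3.60\times10^3$ | $1.46\times10^3$ |
| $10^8$ | $9.99\times10^7$ | $10^8$ | $2.90\times10^5$ | $1.13\times10^4$ | $2.51\times10^3$ |

*Table 1. Bounds on worst-case mean squared error.*

At $L=10^6$, no one-round protocol improves on the bounded Gaussian guarantee by even one percent, while a second round improves it by a factor above $30$. The Laplace mechanism has variance $2$ throughout the table and remains far more accurate. The role of Algorithm 1 is to show that the lower bound has the correct order, and its constant has not been optimized.

## 5. Conclusion

We determined, within absolute constants, the risk of the best $r$-round Gaussian protocol on a box when $\epsilon\le4$ or $\Delta\le\min_iL_i$. On large cubes with $\epsilon\le4$, reweighting and denoising leave the order of the bounded Gaussian mechanism's error unchanged, while each adaptive round takes a square root of the excess factor. The exact constants for $r\ge2$ remain open. So does the correct formula when $\epsilon$ is large and some sides are shorter than $\Delta$.

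## References

[1] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

[2] L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[3] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

[4] B. Chen and M. Hale. The bounded Gaussian mechanism for differential privacy. *Journal of Privacy and Confidentiality* 14(1), 2024. arXiv:2211.17230.

[5] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[6] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

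[8] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[9] N. Holohan, S. Antonatos, S. Braghin and P. Mac Aonghusa. The bounded Laplace mechanism in differential privacy. *Journal of Privacy and Confidentiality* 10(1), 2020.

[10] S. Hu, S. Mahloujifar, V. Smith, K. Chaudhuri and C. Guo. Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598, 2024.

[11] G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS*, 2022.

[12] F. Liu. Generalized Gaussian mechanism for differential privacy. *IEEE Transactions on Knowledge and Data Engineering* 31(4), 2019.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44(2), 2016.

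[15] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6), 1981.

## Appendix A. Proof of Lemma 2.1

The prefix $(Y_0,\dots,Y_j)$ is a function of the transcript, so it is $\epsilon$-private. Its density relative to its law at $s=0$ is $e^{\ell_j(s)}$. Hence, almost surely,
$$|\ell_j(s)-\ell_j(s')|\le\epsilon$$
for all pairs in a countable dense set of adjacent pairs. Choose this set to contain $(v/2,-v/2)$ for a dense set of $v\in K$.

By Fubini's theorem, for almost every history these inequalities hold for a set of outputs $y$ of full conditional probability. For two such outputs $y,y'$, subtract the two values of $\ell_j(v/2)-\ell_j(-v/2)$. The earlier rounds and the normalizer $A_j$ cancel, leaving
$$\langle v,T_j(y)-T_j(y')\rangle\le2\epsilon.$$
By density this holds for every $v\in K$. Since $K$ is a neighborhood of the origin, $T_j$ is essentially bounded given the history. Averaging $y$ under input $s$ and $y'$ under input $0$ proves (a).

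Each $A_k$ is now the log-moment generating function of a bounded vector, so it is smooth and convex on $\mathbb R^m$. Thus $\ell_j$ is smooth and concave. The privacy inequality extends to all adjacent pairs by continuity, which proves (b). ∎

## Appendix B. Proof of Lemma 2.2

Let $\bar x$ be the mean of $\rho$. Note that $\rho'=0$ almost everywhere on $\{\rho=0\}$. Integration by parts and Cauchy–Schwarz give
$$1=-\int(x-\bar x)\rho'\le\sqrt{\operatorname{Var}(\rho)J(\rho)},\qquad 2\sup\rho\le\int|\rho'|\le\sqrt{J(\rho)}.$$

The posterior is $\rho$ times a positive smooth function, so it is regular. Its logarithmic derivative is
$$\frac{\rho_Y'}{\rho_Y}(x)=\frac{\rho'}{\rho}(x)+T(Y)-\mu(x).$$
Given $X$, the variable $T(Y)-\mu(X)$ has mean zero and variance $\mu'(X)$. Evaluate the display at $x=X$, square it and take expectations. This gives the equality in (2). The inequality follows by applying Cauchy–Schwarz to
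$$\int\rho\mu'=-\int\rho'\,(\mu-c).$$

For Remark 3.6, suppose the step is applied to $\phi(X)$, where $\phi$ is projection onto an interval, and set $\mu(x)=A'(\phi(x))$. The likelihood and $\mu$ are Lipschitz in $x$. The new term in the logarithmic derivative is $\phi'(x)(T-\mu(x))$. Since $\phi'\in\{0,1\}$ almost everywhere, its conditional variance is
$$\phi'(x)^2A''(\phi(x))=\mu'(x).$$
Thus (2) holds unchanged. ∎

## Appendix C. Proof of Theorem 2.3

Put $\alpha=-L'/2$ and $\beta=L'/2$. By Lemma 2.1(b),
$$\ell_j'(\alpha)\le\frac{\ell_j(\alpha)-\ell_j(\alpha-\Delta)}{\Delta}\le\eta,\qquad \ell_j'(\beta)\ge\frac{\ell_j(\beta+\Delta)-\ell_j(\beta)}{\Delta}\ge-\eta.$$
Give the true answer a regular prior $\rho_0$ on $[\alpha,\beta]$, and let $\rho_j$ be the posterior after round $j$. The risk of any denoiser is at least its Bayes risk. By Lemma 2.2, it is therefore at least $\mathbb E[1/J(\rho_r)]$.

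*Part (a), lower bound.* Condition on the seed. The inequality $\ell_1'(\alpha)\le\eta$ says that $T_1-\mu_1(\alpha)\le\eta$ almost surely. Averaging under input $\beta$ gives $\mu_1(\beta)-\mu_1(\alpha)\le\eta$.

Let $H=1/(L'-\tau)$. Define $\rho_0$ to be $H\sin^2(\pi d/(2\tau))$ at distance $d\le\tau$ from the nearer endpoint of $[\alpha,\beta]$, and $H$ on the rest of the interval. It integrates to one, and $J(\rho_0)=H\pi^2/\tau$. Since $\mu_1'\ge0$, the equality in (2) gives
$$\mathbb EJ(\rho_1)\le H(\pi^2/\tau+\eta).$$
Jensen's inequality yields the lower bound. Taking $\tau=\sqrt{L/\eta}$ makes it $(1-o(1))L/\eta$.

*Part (a), upper bound.* The bounded Gaussian with $\sigma^2=L/\eta$ passes the privacy test. For any $\sigma$ and any $s\in D$, integration by parts shows that its output $X$ satisfies
$$\mathbb E_s(X-s)^2=\sigma^2-\frac{\sigma^2}{N(s)}\Big[(x-s)e^{-(x-s)^2/2\sigma^2}\Big]_{x=-L/2}^{x=L/2}\le\sigma^2. \tag{4}$$

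It remains to check the calibration (1). Shifting the center by at most $\Delta$ increases $N$ by at most $\Delta$, so
$$1\le\Delta C\le1+\Delta\Big/\!\int_0^Le^{-x^2/2\sigma^2}dx.$$
The right side tends to $1$ as $L\to\infty$, uniformly over $\sigma^2\ge L/\eta$. Hence the least variance allowed by (1) is $(1+o(1))L/\eta$.

*Part (b).* Take the squared-cosine prior on $[\alpha,\beta]$, for which $\sqrt{J(\rho_0)}=2\pi/L'$. Let $\kappa_j=\mu_j(\beta)-\mu_j(\alpha)\ge0$. This number is determined by the history before round $j$, and
$$\sum_{j=1}^r\kappa_j=\ell_r'(\alpha)-\ell_r'(\beta)\le2\eta.$$
By Lemma 2.2,
$$\mathbb E[J(\rho_j)\mid Y_0,\dots,Y_{j-1}]\le J(\rho_{j-1})+\frac{\kappa_j}2\sqrt{J(\rho_{j-1})}\le\Big(\sqrt{J(\rho_{j-1})}+\frac{\kappa_j}4\Big)^2.$$
Conditional Jensen and summation over $j$ give
$$\mathbb E\sqrt{J(\rho_r)}\le\frac{2\pi}{L'}+\frac\eta2.$$
Finally, $\mathbb E[1/J(\rho_r)]\ge\big(\mathbb E\sqrt{J(\rho_r)}\big)^{-2}$ by Jensen's inequality. ∎

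## Appendix D. Proof of Lemma 2.5

We use Stein's integration by parts [15]. Let $\theta=s-c$, let $f$ be the density of $Z$, and let $\psi(z)=n\omega\tan(\omega z)$. Then
$$f'=(\theta-\psi)f,\qquad \psi'=n\omega^2+\psi^2/n.$$
Since $n>1$, both $f$ and $\psi f$ vanish at the endpoints, and $\psi^2f$ is integrable.

Integrating $f'$ gives $\mathbb E\psi(Z)=\theta$, so $\tilde s$ is unbiased. Let $V=\mathbb E(\psi(Z)-\theta)^2$. Integrating the derivative of $(\psi-\theta)f$ gives
$$V=\mathbb E\psi'(Z)=n\omega^2+\frac{V+\theta^2}{n}.$$
Solving for $V$ completes the proof. ∎

## Appendix E. Proof of Lemma 2.6

The case $u=0$ is immediate, so let $u>0$. The statistic in round $j$ lies in an interval of length $u_j$, and $\sum_ju_j=u$. Hence $|\ell_r'|\le u$.

We show by induction that $\mathbb E(\tilde s_j-s)^2\le V_j$. This holds for $j=0$. The choice of $n_j$ means that $V_{j-1}=\omega_j^2(n_j^2-2n_j)$. Applying Lemma 2.5 conditionally on the history gives
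$$\mathbb E(\tilde s_j-s)^2\le\frac{n_j^2\omega_j^2+V_{j-1}}{n_j-1}=2n_j\omega_j^2=V_j.$$
Folding is $1$-Lipschitz and fixes $s$, so it does not increase the error. Together with Step 2, this bounds the risk by $\min(V_0,V_r)$.

Set $\omega_0=2\omega_1$ and $y_j=V_j/\omega_j^2$. Since $\omega_{j-1}=2\omega_j$,
$$y_j=2+2\sqrt{1+4y_{j-1}}.$$
If $y_{j-1}\le20M$ with $M\ge1$, then $y_j\le2+18\sqrt M\le20\sqrt M$.

Put $x=uL$. We have $y_0\le20(1+x)^2$, so $y_r\le20(1+x)^{2-p_r}$. Also $\omega_r=\pi p_r/u\le2\pi/u$. Therefore
$$\min(V_0,V_r)\le\frac{L^2}{(1+x)^{p_r}}\min\Big\{\frac{(1+x)^2}{4},\ 80\pi^2\Big(1+\frac1x\Big)^2\Big\}.$$
The first entry of the minimum is below $820$ for $x\le56$, and the second is below $820$ for $x\ge56$. ∎

## Appendix F. Proof of Lemma 3.2

For $i\in\mathcal L$, define nonnegative numbers $g_{j,i}$ and $h_{j,i}$ by
$$g_{j,i}^2=\mathbb E\big(\mu_{j,i}(S)-\mu_{j,i}(0)\big)^2,\qquad h_{j,i}^2=\mathbb E\big(\partial_i\ell_j(S)\big)^2,$$
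with $h_{0,i}=0$. Lemma 3.1 gives $\|g_j\|\le2\eta$ and $\|h_j\|\le6\eta$.

Since $\rho_{j,i}\propto\rho_{0,i}e^{\ell_j}$, we have
$$J_{j,i}=\mathbb E\Big(\frac{\rho_{0,i}'}{\rho_{0,i}}(S_i)+\partial_i\ell_j(S)\Big)^2.$$
The triangle inequality in $L^2$ gives
$$\sqrt{J_{j,i}}\le\sqrt{J_{0,i}}+h_{j,i}. \tag{5}$$
In particular, all these quantities are finite.

Now condition on $S_{-i}$ and $Y_0,\dots,Y_{j-1}$. The coordinate $S_i$ has density $\rho_{j-1,i}$. Round $j$ is a univariate Gaussian step in $S_i$, with statistic $T_{j,i}$ and mean $\mu_{j,i}(S)$, because the other coordinates can be absorbed into its base measure. Apply (2) with $c=\mu_{j,i}(0)$, which is fixed by the conditioning. Taking expectations and using Cauchy–Schwarz gives
$$J_{j,i}\le J_{j-1,i}+g_{j,i}\sqrt{J_{j-1,i}}. \tag{6}$$

Let $v_j=(g_j+h_{j-1})/(3\pi)$. Then $\|v_j\|\le8\eta/(3\pi)\le\eta$. Factor $\sqrt{J_{j-1,i}}$ out of (6), bound the remaining factor by (5), and use $\sqrt{J_{0,i}}=3\pi/L_i$. This gives
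$$\frac{J_{j,i}}{J_{0,i}}\le\Big(\frac{J_{j-1,i}}{J_{0,i}}\Big)^{1/2}(1+v_{j,i}L_i).$$

Set $v=p_r^{-1}\sum_{j=1}^r2^{j-r}v_j$. This is a convex combination of the $v_j$, so $\|v\|\le\eta$. Iterating the last display and applying the weighted arithmetic–geometric mean inequality yields
$$\frac{J_{r,i}}{J_{0,i}}\le\prod_{j=1}^r(1+v_{j,i}L_i)^{2^{j-r}}\le(1+v_iL_i)^{p_r}.\qquad∎$$

## Appendix G. Proof of Theorem 3.3

*Upper bound.* Let $u$ solve (3). Run Algorithm 1 in parallel on the coordinates, with independent randomness and budget $u_i$ for coordinate $i$. Each round is a product of Gaussian steps, so it is a Gaussian step. By Lemma 2.6, the protocol passes the privacy test and has risk at most $820\Psi_r$.

*Lower bound.* Fix an $\epsilon$-private protocol and a denoiser with output $\hat S$. Use the prior of Section 3.1. Take $v$ from Lemma 3.2 and extend it by zero outside $\mathcal L$.

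For $i\in\mathcal L$, Lemma 2.2, Jensen's inequality and $9\pi^2<89$ give
$$\mathbb E(\hat S_i-S_i)^2\ge\mathbb E\operatorname{Var}(\rho_{r,i})\ge\frac1{J_{r,i}}\ge\frac{L_i^2}{89(1+v_iL_i)^{p_r}}.$$

If some $i$ lies outside $\mathcal L$, then the hypothesis gives $\epsilon\le4$. Given $S_{-i}$, the two possible inputs are adjacent. Their posterior odds therefore lie in $[e^{-\epsilon},e^\epsilon]$, and
$$\mathbb E(\hat S_i-S_i)^2\ge\frac{e^\epsilon}{(1+e^\epsilon)^2}L_i^2\ge\frac{L_i^2}{89}.$$

Sum over all coordinates. Since $v$ is feasible in (3), the Bayes risk is at least $\Psi_r/89$, and so is the worst-case risk. ∎

## Appendix H. Proof of Theorem 3.4

For the upper bound, note that $R_*\le R_r\le820\Psi_r$. Evaluate the objective of $\Psi_r$ at a minimizer for $\Psi_\infty$, and let $r\to\infty$.

For the lower bound, let $L_{\max}=\max_iL_i$. For $0<t\le L_{\max}$, put
$$l_i(t)=\min(L_i,t),\qquad W(t)=\|l(t)\|\ge t.$$
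Fix the largest $t\in(0,L_{\max}]$ with $\eta t^2\le W(t)$. It exists because small $t$ qualify and $W$ is continuous. We drop the argument $t$ from now on.

We first show that $\Psi_\infty\le W^2$. If $t=L_{\max}$, take $u=0$. Otherwise $W=\eta t^2$. In that case take $u_i=1/t$ when $L_i>t$, and $u_i=0$ in the other coordinates. At most $W^2/t^2$ coordinates have $L_i>t$, so $\|u\|^2\le W^2/t^4=\eta^2$. The $i$th term of (3) is at most $l_i^2$, which proves the claim.

Let $S$ be uniform on $\prod_i[-l_i/2,l_i/2]$, and let $Y$ be the output of any $\epsilon$-private mechanism. The segment from $0$ to $S$ can be traversed in at most $W/(2\Delta)+1$ moves between adjacent points. Hence
$$D_{\mathrm{KL}}(P_S\|P_0)\le\eta W/2+\epsilon.$$
Write $I_i=I(S_i;Y)$ for mutual information in nats. Since the coordinates of $S$ are independent,
$$\sum_iI_i\le I(S;Y)\le\mathbb E\,D_{\mathrm{KL}}(P_S\|P_0)\le\eta W/2+\epsilon.$$

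The conditional differential entropy of $S_i$ given $Y$ is $\ln l_i-I_i$. The Gaussian maximizes entropy for a given second moment, so every denoiser satisfies
$$\mathbb E(\hat S_i-S_i)^2\ge\frac{l_i^2e^{-2I_i}}{2\pi e}.$$
Apply Jensen's inequality with the weights $l_i^2/W^2$, each of which is at most $t^2/W^2$. Using $\eta t^2\le W$ and $t\le W$, we obtain
$$\mathbb E\|\hat S-S\|^2\ge\frac{W^2}{2\pi e}\exp\Big(-\frac{2t^2}{W^2}\Big(\frac{\eta W}2+\epsilon\Big)\Big)\ge\frac{e^{-2\epsilon}}{2\pi e^2}\,\Psi_\infty.\qquad∎$$
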